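# Training Neural Networks through Reaction Networks on Finite Fuel: Circuit Design and a Fuel–Time–Precision Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing mass action designs for training neural networks keep reacting after the answer has been found, so they need an unlimited supply of fuel. This article studies exact computation when the total amount of reaction over all time is finite. First, we design a bimolecular network, without a clock, that follows the gradient flow of a sigmoid neural network exactly. Whenever training is nondegenerate, it approaches the trained weights exponentially fast on finite fuel. Second, we show that every bounded polynomial computation with error $O(t^{-2})$ can be run on finite fuel, with its time slowed only from $t$ to $t^{1-\epsilon}$. Third, we prove that this slowdown cannot be removed. A bounded mass action system with $n$ species that computes a function with a kink has at most $CF^{\theta}T^{1-\theta}\log(2+T/F)$ correct digits after time $T$ and fuel $F$, where $\theta=1/(n+2)$. Thus an entire sigmoid network can be trained exponentially fast without a sustained supply, while a single ReLU cannot be evaluated at a uniform exponential rate.

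## I. Introduction

A cell can process information throughout its life because it is fed. A synthetic circuit in a test tube or a vesicle usually has to live on what it was given at the start. When a chemical reaction network (CRN) is realized by DNA strand displacement, each reaction event uses up gate molecules, and the realization is faithful only while these remain in excess [1]. The total amount of reaction, which we call *fuel*, is therefore a basic resource of molecular computation.

CRNs with mass action kinetics form a universal programming language [2], [3], and their speed is an active subject [4]–[6]. Neural networks are a main target. Feedforward circuits were designed in [7], [8], and learning circuits in [9], [10]. Fan, Zhang, Gao and Dochain [11] gave a complete autonomous design for training a fully connected neural network (FCNN), with exponential convergence of the modules as its main guarantee. They bounded its errors in [12].

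The modules of [11] are of two kinds. Most of them balance production against degradation, and they consume fuel forever, as does the clock. Others approach a boundary equilibrium at which their reactions stop. Among these, the sigmoid module converges exponentially, but for the subtraction networks no uniform exponential rate was found. This contrast raises two questions. Can a whole training process come to rest on finite fuel? Is the loss of exponential convergence a defect of particular designs, or is it unavoidable?

Finite fuel is known to suffice for piecewise linear functions, through stoichiometry [8], [13]. It also suffices for running a polynomial differential equation over a finite interval, through a decaying catalyst [2]. Training has no finite horizon, so neither method applies. Doty and Heckmann [14] study limited fuel for discrete networks that compute semilinear functions. Briat [15] uses the number of reaction events as a complexity measure and bounds it for networks that approximate operators. Thermodynamic speed limits bound how fast concentrations move [16], and sensitivity bounds are known under detailed balance [17]. To our knowledge, no earlier result limits the precision of an arbitrary deterministic network in terms of its fuel.

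In this paper, we answer both questions. Section III constructs a learning module that needs finite fuel and keeps the exponential rate of gradient flow (Theorem 1). It then gives a finite-fuel realization of general computations with arbitrarily small loss in the time exponent (Theorem 2). Section IV proves a bound relating fuel, time and precision for every bounded mass action system, whatever its structure, molecularity and rate constants (Theorem 3). Section V applies the results to logic classification, rectification, threshold judgment and polynomial-time functions.

**Notations:** $\|\cdot\|$ is the $\infty$-norm. Inequalities between vectors or matrices are entrywise, except that $\succeq$ is the semidefinite order. $\mathbf 1$ is the all-ones vector. A dot denotes differentiation in physical time $t$, and a prime denotes differentiation in program time $\tau$. The positive constants $C,c$ may change from line to line and do not depend on time or on the input.

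## II. Preliminaries

### A. Reaction Networks and Their Fuel

A mass action system (MAS) with $n$ species has the dynamics

$$\dot x=\Gamma\mathscr K(x),\qquad \mathscr K_j(x)=k_j\prod_{i=1}^n x_i^{v_{ij}}. \tag{1}$$

Here $\Gamma$ is the integer stoichiometric matrix, $v_{\cdot j}$ is the reactant complex of reaction $j$, and $k_j>0$. The system is *bimolecular* if each reaction has at most two reactant molecules.

**Definition 1 (Module).** A *module* is a MAS in which $m$ input species start at $u\in U$, where $U\subset\mathbb R^m_{\ge0}$ is compact, and all other species start at values independent of $u$. An output $o(t,u)$ is a concentration or, in dual rail encoding, a difference of two concentrations. The module is *bounded* if $\sup_{t\ge0,\,u\in U}\|x(t,u)\|<\infty$.

**Definition 2 (Fuel and Error).** For a target function $\varphi$ on $U$, let

$$\Phi(T)=\sup_{u\in U}\int_0^T\sum_j\mathscr K_j(x(t,u))\,dt,\qquad \operatorname{err}(T)=\sup_{u\in U}|o(T,u)-\varphi(u)|. \tag{2}$$

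The module *computes* $\varphi$ if $\operatorname{err}(T)\to0$, and does so *exponentially* if $\operatorname{err}(T)\le Ce^{-cT}$. It has *finite fuel* if $\Phi(\infty)<\infty$.

A module with finite fuel is bounded, and it converges to a state where every reaction rate vanishes.

**Remark 1.** Finite fuel gives exact computation even when the supply is modeled explicitly. Add a new species, never produced, to the reactants of every reaction, and start it at $\Phi(\infty)+1$. Its concentration stays at least $1$ and multiplies the vector field. The other species then traverse the same orbit at least as fast. The price is one more reactant per reaction.

**Definition 3 (Program).** A *program* is a polynomial system $y'=f(y,u)$, with $y(0)$ polynomial in $u$, together with a polynomial output $\pi(y,u)$ whose initial value is independent of $u$. Its variables may have either sign. Boundedness and error are defined as for modules.

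The condition on the initial output can always be met by subtracting $e^{-\tau}\pi|_{\tau=0}$. This adds one variable and an error $O(e^{-\tau})$.

### B. Fully Connected Neural Network

Consider a FCNN of any depth and width, with activation $\operatorname{sig}(z)=1/(1+e^{-z})$. The vector $w$ collects its weights and biases, and the input $u$ collects the features and labels of the training samples. Let $\varepsilon(w,u)$ be the vector of residuals. Training is the gradient flow

$$w'=-\nabla\mathcal E(w),\quad w(0)=w^0,\qquad \mathcal E=\tfrac12\|\varepsilon\|_2^2+\tfrac\kappa2\|w-w^*\|_2^2, \tag{3}$$

with fixed $w^0$, $w^*$ and $\kappa\ge0$.

We assume that the activations at $w^0$ agree on $U$ with polynomials in $u$. By interpolation, this holds for every $w^0$ if the features take finitely many values. For real features, it holds if the first-layer weights start at zero, or if the initial activations are supplied as additional inputs.

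Let $y$ consist of $w$ and the activations of all neurons on all samples, with their initial values subtracted from the activations. Then $y(0)$ is constant. Since $\operatorname{sig}'=\operatorname{sig}(1-\operatorname{sig})$, all derivatives of the activations with respect to $w$ are polynomials in $(y,u)$. Along (3) we therefore have

$$y'=B(y,u)\,g(y,u),\qquad g'=-K(y,u)\,g, \tag{4}$$

where $B,g,K$ are polynomial and $K$ is symmetric. Either of two choices may be used:

1. $g=\nabla\mathcal E$ and $K=\nabla^2\mathcal E$.
2. For $\kappa=0$, $g=\varepsilon$ and $K=JJ^\top$, where $J=\partial\varepsilon/\partial w$.

**Definition 4 (Nondegenerate Training).** Training is *nondegenerate* on $U$ if $y$ is uniformly bounded and there are $\lambda,\tau_0>0$ such that $K\succeq\lambda I$ for all $\tau\ge\tau_0$ and $u\in U$.

The first choice covers convergence to a minimum with positive definite Hessian. The second covers overparameterized networks that fit the data with a Jacobian of full row rank. Before time $\tau_0$, the matrix $K$ may be singular or indefinite.

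### C. Three Examples of Fuel Consumption

**Example 1.** The following networks occur in [11]. We take all rate constants to be $1$.

1. The adder $A\to A+C$, $B\to B+C$, $C\to\varnothing$ converges exponentially, and its fuel grows linearly in time.
2. The annihilation $A+B\to\varnothing$ computes $\max(u_1-u_2,0)$ on finite fuel. Its error at $u_1=u_2$ is $u_1/(1+u_1t)$.
3. The network $N+P\rightleftharpoons N+2P$, $N\to\varnothing$, started at $N=u$ and $P=1/2$, has output $\operatorname{sig}(u-ue^{-t})$. It converges exponentially on fuel at most $3u$.

## III. CRNs Computing on Finite Fuel: Circuit Design

All proofs are given in the Appendix.

### A. Bimolecular Realization

Both designs lead to nonnegative variables $z$, with $z(0)$ independent of $u$, that satisfy

$$\dot z_i=P_i(z)+\sum_{l=1}^m u_lL_{li}(z)-z_iQ_i(z). \tag{5}$$

The polynomials $P_i,Q_i$ and the linear forms $L_{li}$ have nonnegative coefficients. We call $\phi_i=P_i+\sum_lu_lL_{li}+z_iQ_i$ the *turnover* of $z_i$. The next lemma is the familiar quadratization by monomials [2], [18], with the fuel recorded.

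**Lemma 1.** Let $\mathcal M$ be a finite set of nonconstant monomials. Suppose that, whenever $z^\alpha\in\mathcal M$ and $\alpha_i>0$,

- (a) each monomial of $z^\alpha P_i/z_i$ is a product of at most two members of $\mathcal M$;
- (b) each monomial of $z^\alpha L_{li}/z_i$ lies in $\mathcal M$;
- (c) each monomial of $Q_i$ lies in $\mathcal M\cup\{1\}$.

Then there is a bimolecular module whose non-input concentrations are $z(t)^\alpha$ for $z^\alpha\in\mathcal M$. Its total reaction rate is $\sum_{z^\alpha\in\mathcal M}\sum_i\alpha_i(z^\alpha/z_i)\phi_i$.

### B. Learning Module

In nondegenerate training $g$ is integrable, so it is natural to let the species encoding $g$ catalyze all other reactions. The obstacle is the dual rail encoding. The sums of the rails evolve under the matrix with diagonal entries $-K_{ii}$ and off-diagonal entries $|K_{il}|$, which can be unstable even when $K$ is positive definite. Annihilation is of second order and cannot remove this linear instability.

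We therefore let the module rotate its coordinates so as to diagonalize $K$, using the Toda flow [19]. The rails themselves drive the rotation, so it stops when they have decayed.

The inputs are read through

$$h=e^{-t},\qquad s=1-h,\qquad a_l=su_l\quad(0\le l\le m,\ u_0=1),$$

which satisfy $\dot h=-h$ and $\dot a_l=u_lh$. Let $\delta\ge1$ bound the degrees of $B,g,K$ in $u$. Then $s^\delta B$, $s^\delta g$ and $s^\delta K$ are polynomials in $(y,a)$. Put $\hat K=s^{2\delta+1}K$.

Introduce a square matrix $R$, a scalar $\eta$, and two rails $c^\pm$ of the same dimension as $g$. Define

$$\begin{gathered}\Lambda=R^\top\hat KR,\qquad \Omega_{il}=\operatorname{sgn}(l-i)\Lambda_{il},\qquad r=\sum_i(c_i^++c_i^-),\qquad \rho=\frac r{1+r},\\ A=-\Lambda-\rho\Omega,\qquad S=\Big(\eta^2+\sum_{i\ne l}\Lambda_{il}^2\Big)^{1/2},\qquad A_{il}^\pm=S\pm\tfrac12A_{il}\quad(i\ne l).\end{gathered}\tag{6}$$

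Encode each entry $\zeta$ of $y$ or $R$ as $\zeta^+-\zeta^-$, where $\zeta^\pm=(\sqrt{1+\zeta^2}\pm\zeta)/2$. After this substitution, split the polynomial vector $b=(\delta+1)R^\top s^\delta g$ as $b^+-b^-$ according to the signs of its coefficients. The learning system is

$$\begin{aligned}\dot y&=s^\delta BR(c^+-c^-),\qquad \dot R=\rho R\Omega,\qquad \dot\eta=-\rho\eta,\\ \dot c_i^\pm&=-\Lambda_{ii}c_i^\pm+\sum_{l\ne i}\big(A_{il}^+c_l^\pm+A_{il}^-c_l^\mp\big)+hb_i^\pm,\end{aligned}\tag{7}$$

with $R(0)=I$, $\eta(0)=1$ and $c^\pm(0)=0$.

**Proposition 1.** Suppose training is nondegenerate on $U$. Then (7) has a global solution with $c^\pm\ge0$. Its component $y(t)$ is the solution of (4) at time $\tau(t)=\int_0^ts^{2\delta+1}dt$. Moreover, $\sup_tr+\int_0^\infty r\,dt$ is bounded uniformly on $U$.

**Theorem 1.** For each training problem of Section II-B there is a bimolecular module with the following properties whenever training is nondegenerate on $U$.

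1. Its outputs equal $w(\tau(t))$ exactly, where $t-(2\delta+1)\le\tau(t)\le t$.
2. They converge to the trained weights with error at most $Ce^{-\lambda t}$.
3. It has finite fuel.

The reactions and rate constants depend only on $B,g,K$. In particular, they do not depend on $\lambda$, on $\tau_0$, or on a bound for the weights.

### C. Universal Module

The internal variables of a general program may oscillate forever. We run them at concentrations that shrink with time, and keep only the output at full size. We first need to know that the output moves slowly. This follows from a Bernstein-type inequality, obtained from Hilbert's basis theorem in the spirit of [20].

**Lemma 2.** Fix a polynomial vector field, a polynomial $\psi$, a compact set and an integer $k\ge0$. There is $C$ such that every solution staying in that set during a unit interval $I$ satisfies

$$\max_I\Big|\frac{d^k}{dt^k}\psi(x(t))\Big|\le C\int_I|\psi(x(t))|\,dt.$$

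**Lemma 3.** A bounded program with error $O((1+\tau)^{-2})$ can be rewritten, with the same output, as

$$y_i'=f_i(y,u)\ \ (1\le i\le d),\qquad \omega'=\omega f_0(y,u),\qquad \pi'=\omega f_{d+1}(y,u). \tag{8}$$

Here all $f_i$ are polynomials, $y(0)=0$, $\|y\|\le1/2$ and $\omega=(1+\tau)^{-2}$.

Let $\delta\ge1$ now bound the degrees of the $f_i$, and put $\sigma=2\delta+2d$. Choose an integer $N\ge2\sigma+2$ and set $D=N+1$. With $h,s,a_l$ as above, define

$$\nu=(1+Nt)^{-1/N},\quad \tilde h=\nu h,\quad \tilde a_l=\nu a_l,\quad p_i^\pm=\nu(1\pm y_i),\quad \tilde\omega=\nu^{-D}\omega. \tag{9}$$

We call $\nu,\tilde h,\tilde a_l$ the *timers*. Put $\Pi=\prod_ip_i^+p_i^-$, and run the program from $\tau(0)=0$ at the speed

$$\dot\tau=\nu^\delta\tilde a_0^\delta\,\Pi=\nu^\sigma s^\delta\prod_i(1-y_i^2). \tag{10}$$

Substitute $y_i=(p_i^+-p_i^-)/(2\nu)$ and $u_l=\tilde a_l/\tilde a_0$. Then $F_i=\nu^\delta\tilde a_0^\delta f_i$ is a polynomial, homogeneous of degree $\delta$ in $(\nu,p)$ and of degree $\delta$ in $\tilde a$. The following polynomials all have bidegree $(\sigma-\delta,\delta)$:

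$$G_i^\pm=\pm\nu\Pi F_i/p_i^\pm,\qquad G_0=\Pi F_0,$$

$$H=\Big(\nu+\sum_i(p_i^++p_i^-)\Big)^{\sigma-\delta}\Big(\sum_l\tilde a_l\Big)^\delta,\qquad H_0=\big((2d+1)\nu\big)^{\sigma-\delta}\Big(\sum_l\tilde a_l\Big)^\delta.$$

The polynomial $H$ contains every monomial of this bidegree. Hence $G_i^\pm+\mu H$ and $G_0+\mu H$ have nonnegative coefficients for a large constant $\mu$. Along the solution $H=H_0$, so differentiating (9) gives

$$\begin{aligned}\dot\nu&=-\nu\,\nu^N,\qquad \dot{\tilde h}=-\tilde h(1+\nu^N),\qquad \dot{\tilde a}_l=u_l\tilde h-\tilde a_l\nu^N,\\ \dot p_i^\pm&=p_i^\pm(G_i^\pm+\mu H)-p_i^\pm(\mu H_0+\nu^N),\\ \dot{\tilde\omega}&=\tilde\omega(G_0+\mu H+D\nu^N)-\tilde\omega\,\mu H_0.\end{aligned}\tag{11}$$

This system has the form (5), and only timers catalyze degradation. A related use of a common decay rate appears in [21]. Here it allows us to omit $p_i^\pm$ and $\tilde\omega$ from the species and to store only monomials of high degree in them. The reaction rate is then $O(\nu^{N+1})$, which is integrable, while the program advances at the much larger speed $\nu^\sigma$.

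**Theorem 2.** Let a bounded program have error $O((1+\tau)^{-2})$. For every $\epsilon\in(0,1)$ there is a bimolecular module with finite fuel whose output is exactly that of the program at a time $\tau(t,u)$. This time satisfies

$$\tau(t,u)\ge t^{1-\epsilon}$$

for all large $t$, uniformly in $u$. For a fixed program, the number of species is polynomial in $1/\epsilon$.

In particular, every function computed exponentially by a bounded module can be computed on finite fuel with error $O(\exp(-t^{1-\epsilon}))$.

## IV. Convergence Analysis of Arbitrary Reaction Modules

We now show that $\epsilon$ cannot be zero. Consider any bounded module with $n$ species, and let $U\subset\mathbb R^m_{>0}$ be a compact box with nonempty interior.

Small fuel consumption means that concentrations move little. It does not directly control perturbations, because species at very low concentration can multiply rapidly at almost no cost. We therefore measure perturbations relative to the concentrations.

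**Lemma 4.** Each species either vanishes for all times and inputs, or is positive for all $t>0$ and $u\in U$. Delete the species of the first kind and the reactions that have them as reactants. Then the rates $q_{ij}=\mathscr K_j/x_i$ with $\Gamma_{ij}\ne0$ are bounded uniformly for $t\ge1$ and $u\in U$.

Write a solution near $x(t)$ as $(x_i(t)e^{\xi_i(t)})_i$. Then

$$\dot\xi_i=\sum_j\Gamma_{ij}q_{ij}(t)\big(\exp(v_{\cdot j}^\top\xi-\xi_i)-1\big), \tag{12}$$

and the linearization is

$$\dot\xi_i=\sum_j\Gamma_{ij}q_{ij}(t)\big(v_{\cdot j}^\top\xi-\xi_i\big). \tag{13}$$

During an interval with little reaction, the abundant species are nearly constant. The scarce species and their perturbations are then governed by two cooperative linear systems whose coefficients are close. The next lemma compares such systems entry by entry, however small the entries are. Recall that a *Metzler* matrix has nonnegative off-diagonal entries.

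**Lemma 5.** Let $L,\mu\ge1$. Let $A(t),\bar A(t)$ be continuous square matrices of size at most $n$ on an interval of length at most $L$. Suppose that a constant Metzler matrix $M$ with $\|M\|\le C_0$ satisfies

$$M\le A(t)\le\bar A(t)\le M+L^{-n}\mathbf 1\mathbf 1^\top,\qquad \bar A_{il}(t)\le\mu A_{il}(t)\quad(i\ne l).$$

Then the transition matrices satisfy $\bar{\mathcal U}(t,s)\le C\,\mathcal U(t,s)$ for $t\ge s$, where $C$ depends only on $n,\mu,C_0$.

**Proposition 2.** There are $c_0,C>0$ with the following property. Let $L\ge1$, and let $[t_1,t_2]\subset[1,\infty)$ have length at most $L$. If a trajectory consumes fuel at most $c_0L^{-n-1}$ during this interval, then every solution of (13) along it satisfies

$$\|\xi(t_2)\|\le CL\,\|\xi(t_1)\|.$$

Perturbations thus grow at most linearly during a quiet interval, and a trajectory with little fuel consists mostly of long quiet intervals. Put

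$$F(T)=1+\Phi(T),\qquad \theta=\frac1{n+2},\qquad \Theta(T)=F(T)^\theta\,T^{1-\theta}\log\Big(2+\frac T{F(T)}\Big). \tag{14}$$

We say that $\varphi$ has a *kink* if there are an interior point $u_0$ of $U$ and a vector $v$ such that

$$|\varphi(u_0+\ell v)+\varphi(u_0-\ell v)-2\varphi(u_0)|\ge c\ell$$

for all small $\ell>0$. Unequal one-sided derivatives along a line give a kink.

**Theorem 3.** For every bounded module on $U$ and every target $\varphi$, there is $C$ such that the following statements hold.

1. For all $T\ge2$, $u\in U$ and multi-indices $\alpha$, we have $|\partial_u^\alpha o(T,u)|\le C_\alpha e^{C|\alpha|\Theta(T)}$.
2. If $\varphi$ has a kink, then $\operatorname{err}(T)\ge e^{-C\Theta(T)}$ for all $T\ge2$.
3. If $\varphi$ is not $C^\infty$ in the interior of $U$, then $\operatorname{err}(T)\ge e^{-C\Theta(T)}$ for arbitrarily large $T$.

Consequently, a function computed exponentially with fuel $\Phi(T)=o(T)$ is infinitely differentiable in the interior of $U$.

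## V. Application to Classification, Rectification and Judgment

We first consider logic classification problems, which include the OR and XOR tasks of [11]. With regularization, the hypothesis of Theorem 1 holds generically.

**Corollary 1.** Fix a FCNN, a number of samples and $\kappa>0$. Let $U$ consist of all Boolean data sets of this size. For almost every $w^*$, and then almost every $w^0$, a single bimolecular module with finite fuel follows (3) for every $u\in U$. Its outputs converge exponentially to a strict local minimum of $\mathcal E$.

For the rectifier, Theorems 2 and 3 determine exactly which exponents of time are attainable.

**Corollary 2.** Let $\varphi(u)=\max(u_1-u_2,0)$ on $[1,2]^2$.

1. For $\gamma>0$, error $O(\exp(-ct^\gamma))$ is attainable on finite fuel if and only if $\gamma<1$.
2. For $\gamma=1-\epsilon$, at least $1/\epsilon-2$ species are necessary, and polynomially many in $1/\epsilon$ suffice.
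3. Every bounded module that computes $\varphi$ exponentially has $\Phi(T)\ge cT$ for all large $T$.

The $1/t$ convergence of annihilation can therefore be improved greatly on finite fuel, but never to a uniform exponential rate.

The same obstruction applies to a judgment module, which compares a training error with a threshold. Suppose two inputs in $U$ at distance $\Delta$ give outputs that differ by at least $1/2$ at time $T\ge2$. Theorem 3 gives $\log(1/\Delta)\le C\Theta(T)$. Deciding in time $O(\log(1/\Delta))$ thus requires fuel of order at least $\log(1/\Delta)$.

Finally, finite fuel retains general computational power.

**Corollary 3.** Every $\varphi:[0,1]\to\mathbb R$ that is polynomial-time computable in the sense of computable analysis is computed by a bimolecular module with finite fuel. The error is $O(\exp(-t^\gamma))$ for some $\gamma>0$.

## VI. Conclusion

Exact chemical computation does not require a sustained supply of fuel. General programs can be run on a finite budget with arbitrarily small loss in the time exponent, and nondegenerate sigmoid training can be run with no loss in rate. For nonsmooth functions, some loss is unavoidable in every mass action design.

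The constructions are existence results in the deterministic model. Like those of [11], they need exact rate constants and initial values. They also use many species, and the universal module uses concentrations that tend to zero. Theorem 1 concerns gradient flow, and does not reproduce discrete mini-batch steps. Compact and robust versions, and the optimal value of $\theta$, remain open.

## Appendix

**Proof of Lemma 1:**

Introduce a species $Z_\alpha$, started at $z(0)^\alpha$, for each member of $\mathcal M$. Differentiate $z^\alpha$ using (5).

By (a) and (b), each positive term is a constant times at most two concentrations, counting the inputs. It is realized by a reaction $X+Y\to X+Y+Z_\alpha$, where $X$ or $Y$ may be absent. By (c), each negative term is realized by $Z_\alpha+X\to X$ or $Z_\alpha\to\varnothing$.

The inputs are catalysts, so they stay constant. By uniqueness, the concentration of $Z_\alpha$ is $z(t)^\alpha$. The rate of each reaction is the absolute value of its term, which gives the formula. ∎

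**Proof of Proposition 1:**

*Existence and exactness.* Let $y(t)$ be the solution of (4) at time $\tau(t)$, and solve the remaining equations of (7) with this $y$. The matrix $\Omega$ is skew-symmetric, so $R$ stays orthogonal. While $c^\pm\ge0$, we have $0\le\rho<1$ and $e^{-t}\le\eta\le1$. For $i\ne l$ we then have $|A_{il}|\le2|\Lambda_{il}|\le\sqrt2S$, and hence

$$A_{il}^\pm\ge(1-2^{-1/2})S>0. \tag{15}$$

So $c^\pm$ stays nonnegative. Its equations have bounded coefficients and sources, and the solution is global.

Both $c^+-c^-$ and $s^{\delta+1}R^\top g$ start at zero and solve $\dot c=Ac+hb$. They are therefore equal, and

$$s^\delta BR(c^+-c^-)=\dot\tau Bg=\dot y.$$

Thus the first equation of (7) holds as well.

*The rotation.* Nondegeneracy gives $\|g\|\le Ce^{-\lambda\tau}$, so $y$ has finite length. Since

$$\dot{\hat K}=(2\delta+1)hs^{2\delta}K+s^{2\delta+1}(\partial_yK)\dot y, \tag{16}$$

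we obtain $\int_0^\infty\|\dot{\hat K}\|\,dt\le C$. Moreover,

$$\dot\Lambda=\rho(\Lambda\Omega-\Omega\Lambda)+R^\top\dot{\hat K}R.$$

The bounded function $V=\sum_ii\Lambda_{ii}$ therefore satisfies

$$\dot V\ge\rho\sum_{i\ne l}|i-l|\Lambda_{il}^2-C\|\dot{\hat K}\|.$$

Integrating, and using $\int\rho\eta^2dt\le1/2$, we get

$$\int_0^\infty\rho S^2\,dt\le C. \tag{17}$$

*The rails.* Let $q=\dim g$. Summing the rail equations gives

$$\dot r\le\big(2qS-\min_i\Lambda_{ii}\big)r+Ch.$$

There is $t_0$, independent of $u$, such that $\Lambda\succeq(\lambda/2)I$ for $t\ge t_0$. Also, $2qS\le\lambda/4+4q^2S^2/\lambda$. Dividing by $1+r$, we find for $t\ge t_0$ that

$$\frac d{dt}\log(1+r)\le-\frac\lambda4\rho+C\rho S^2+Ch.$$

On $[0,t_0]$ this derivative is at most $C$. By (17),

$$\log(1+r(t))+\frac\lambda4\int_0^t\rho\,dt\le C.$$

Thus $r$ is bounded, and $r=(1+r)\rho$ is integrable. All constants are uniform on $U$. ∎

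**Proof of Theorem 1:**

We put (7) in the form (5). Call $h$ and the $c_i^\pm$ the *drivers*. The variables $z$ are:

- the drivers and the $a_l$;
- $\zeta^+$, $\zeta^-$ and $\zeta^\circ=(1+\zeta^2)^{-1/2}$, for each entry $\zeta$ of $y$ or $R$;
- the quantities $\eta$, $S$, $1+r$ and $A_{il}^\pm$, together with their reciprocals.

All are nonnegative. Their initial values are independent of $u$, because $\hat K(0)=0$. They are uniformly bounded by Proposition 1, by (15), and by $S\ge\eta\ge\exp(-\int_0^\infty\rho\,dt)$.

Call a polynomial in $z$ *driven* if each of its monomials contains a driver. Then $\rho=r(1+r)^{-1}$ is driven. By (7), so are $\dot y,\dot R,\dot\eta,\dot c^\pm$ and $\dot r$. In (16), the powers of $s$ absorb every occurrence of $u$ into $a$, so $\dot{\hat K}$ and $\dot\Lambda$ are driven. It follows that

$$\dot\rho=(1+r)^{-2}\dot r,\qquad \dot S=S^{-1}\Big(\eta\dot\eta+\sum_{i\ne l}\Lambda_{il}\dot\Lambda_{il}\Big),\qquad \dot A_{il}^\pm$$

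are driven as well.

For the second group of variables,

$$\dot\zeta^\pm=\pm\zeta^\pm\zeta^\circ\dot\zeta,\qquad \dot\zeta^\circ=-(\zeta^\circ)^3\zeta\dot\zeta.$$

For a quantity $v$ of the third group, write $\dot v=v(v^{-1}\dot v)$ and $\frac d{dt}v^{-1}=-v^{-1}(v^{-1}\dot v)$. Each of these equations has the form $\dot z_i=z_iG_i(z)$ with $G_i$ driven. Splitting $G_i$ by the signs of its coefficients gives (5).

In the equation for $c_i^\pm$, negative monomials come only from $-\Lambda_{ii}c_i^\pm$, and so they contain $c_i^\pm$. The equations for $h$ and $a_l$ already have the required form. Every turnover is thus at most $C(h+r)$.

Let $D\ge1$ bound the degrees of all $P_i$ and $Q_i$. Lemma 1 applies to the set of all monomials of degrees $1,\dots,D$. The resulting total rate is at most $C(h+r)$, whose integral is uniformly bounded.

The outputs are $w^+-w^-=w(\tau(t))$. The bound on $\tau$ follows from $1-s^{2\delta+1}\le(2\delta+1)e^{-t}$. The error bound follows by integrating $\|y'\|\le Ce^{-\lambda\tau}$. ∎

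**Proof of Lemma 2:**

Let $\psi_i$ be the $i$th Lie derivative of $\psi$. The ideals $(\psi_0,\dots,\psi_i)$ stabilize. Hence, for some $q>k$, we have $\psi_q=\sum_{i<q}c_i\psi_i$ with polynomials $c_i$.

Put $W=\sum_{i<q}\max_I|\psi_i(x(t))|$. Then $\max_I|\psi_q(x(t))|\le CW$. For every $\epsilon>0$, the standard interpolation inequality on a unit interval gives

$$W\le\epsilon\max_I|\psi_q(x(t))|+C_\epsilon\int_I|\psi(x(t))|\,dt.$$

Choose $\epsilon=1/(2C)$ and absorb the first term. ∎

**Proof of Lemma 3:**

Treat $u$ and the bounded number $\varphi(u)$ as constant variables, and apply Lemma 2 to $\pi-\varphi(u)$. Each Lie derivative $\pi_k\in\mathbb R[y,u]$ with $k\ge1$ is then $O((1+\tau)^{-2})$ along solutions. By Hilbert's basis theorem, $\pi_{q+1}=\sum_{k=1}^qc_k\pi_k$ for some $q\ge1$ and polynomials $c_k$.

Adjoin the bounded variables $\chi=(1+\tau)^{-1}$ and $\psi_k=(1+\tau)^2\pi_k$ for $1\le k\le q$. They satisfy

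$$\chi'=-\chi^2,\qquad \psi_k'=2\chi\psi_k+\psi_{k+1},\qquad\text{where }\psi_{q+1}:=\sum_{k=1}^qc_k\psi_k.$$

Their initial values are polynomial in $u$. Moreover, $\omega'=-2\chi\omega$ and $\pi'=\omega\psi_1$. Subtracting the initial values from $(y,\chi,\psi)$ and dividing by a large constant gives (8). ∎

**Proof of Theorem 2:**

Take $N\ge2\sigma+2$ with $N>\sigma/\epsilon$. Since $1-y_i^2\ge3/4$, equation (10) gives

$$1+\tau\ge c\,\nu^{-(N-\sigma)}=c(1+Nt)^{1-\sigma/N}.$$

This proves the bound on $\tau$. It also gives $\omega\le C\nu^{2N-2\sigma}\le C\nu^{D+1}$. Hence all variables in (9), and all their turnovers in (11), are at most $C\nu$. The turnover of a timer is at most $C(e^{-t}+\nu^D)$.

Let $\mathcal M$ consist of all monomials in the variables (9) with degree in $[D,2D)$, together with all monomials in the timers alone with degree in $[1,D)$. We check the conditions of Lemma 1.

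- The terms $u_l\tilde h$, including the one with $l=0$, replace one timer by another. They map $\mathcal M$ into itself.
- The other production terms affect only monomials containing some $p_i^\pm$ or $\tilde\omega$. These have degree in $[D,2D)$, and the degree rises by $\sigma$ or $N$. A monomial with degree in $[D,3D)$ either lies in $\mathcal M$ or splits into factors of degree $D$ and of degree in $[D,2D)$.
- Each monomial of a degradation factor $Q_i$ is a timer monomial of degree $0$, $\sigma$ or $N$.

Lemma 1 therefore applies. Monomials of degree at least $D$ contribute $O(\nu^D)$ to the total rate. The timer monomials contribute $O(e^{-t}+\nu^D)$.

The output satisfies

$$\dot\pi=\dot\tau\,\omega f_{d+1}=\nu^D\tilde\omega\,\Pi F_{d+1}.$$

This polynomial is homogeneous of degree $D+\sigma+1<2D$, so it is a linear combination of members of $\mathcal M$. Add two species $O^\pm$ whose initial difference is the constant $\pi(0)$. For each term add $Z_\alpha\to Z_\alpha+O^+$ or $Z_\alpha\to Z_\alpha+O^-$, according to its sign, with the absolute value of its coefficient as rate constant. Then $o^+-o^-=\pi(\tau(t))$, and the additional rate is $O(\nu^D)$.

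Since $\int_0^\infty\nu^Ddt=-\int_0^\infty\dot\nu\,dt=1$, the fuel is finite. The number of variables in (9) does not depend on $N$, so $|\mathcal M|$ is polynomial in $N$. We may take $N=O(1/\epsilon)$. ∎

**Proof of Lemma 4:**

If $\Gamma_{ij}<0$, then $x_i$ divides $\mathscr K_j$, so $q_{ij}$ is a bounded monomial. In particular, $\dot x_i\ge-Cx_i$, and a positive concentration stays positive.

Fix $u_0\in U$. By analyticity in $t$, each $x_i(t,u_0)$ is either identically zero or positive for all $t>0$. Let $Z$ be the set of species of the first kind. It contains no input species. Every reaction that changes a species of $Z$ has a reactant in $Z$, since otherwise it would produce that species at a positive rate. Hence the subspace $x_Z=0$ is invariant, and these species vanish for every input. As $u_0$ was arbitrary, $Z$ is the same for all inputs in $U$.

If $\Gamma_{ij}>0$, then $\dot x_i\ge\mathscr K_j-Cx_i$. For $t\ge1$, Lemma 2 gives

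$$x_i(t)\ge e^{-C}\int_{t-1}^t\mathscr K_j(x(s))\,ds\ge c\,\mathscr K_j(x(t)).\qquad∎$$

**Proof of Lemma 5:**

Let $k\le n$ be the size of the matrices, and put $\bar M=M+L^{-n}\mathbf 1\mathbf 1^\top$. Let $\lambda\le\bar\lambda$ be the Perron roots of $M$ and $\bar M$. Every eigenvalue of $M$ has real part at most $\lambda$. Thus

$$(\bar\lambda-\lambda)^k\le|\det(\bar\lambda I-M)|=|\det(\bar\lambda I-M)-\det(\bar\lambda I-\bar M)|\le CL^{-n},$$

and so $\bar\lambda-\lambda\le C/L$.

*Step 1: one diagonal entry.* We claim that some index $a$ satisfies

$$(e^{tM})_{aa}\ge(2k)^{-4k}e^{\lambda t}\qquad\text{for all }t\ge0. \tag{18}$$

This is a lower bound on a return probability, of the kind proved by Bloomfield [22]. We give a direct proof by Schnirelmann's density argument.

Choose an irreducible principal block $M_0$ of $M$ with Perron root $\lambda$ and positive right eigenvector $v$. The matrix $\operatorname{diag}(v)^{-1}(M_0-\lambda I)\operatorname{diag}(v)$ generates a Markov chain. Choose a state $a$ with stationary probability at least $1/k$. Let $p(t)$ be the probability of being at $a$ at time $t$ when starting from $a$. Then

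$$(e^{tM})_{aa}\ge e^{\lambda t}p(t),\qquad p(t+t')\ge p(t)p(t').$$

By the strong Markov property, the expected time spent at $a$ during $[0,t]$ is largest when the chain starts at $a$. Comparing with the stationary start gives $\int_0^tp\ge t/k$. Hence the closed set $E=\{t\ge0:p(t)\ge1/(2k)\}$ contains $0$ and fills at least a fraction $1/(2k)$ of every interval $[0,t]$.

Let $E_j$ be the $j$-fold sumset of $E$, which is closed. Each component of $[0,t]\setminus E_j$ has its left endpoint in $E_j$. So $E_{j+1}$, which contains $E_j$, covers at least a fraction $1/(2k)$ of that component. It follows that

$$|[0,t]\setminus E_{2k}|\le\Big(1-\frac1{2k}\Big)^{2k}t<\frac t2\qquad(t>0).$$

Therefore $E_{2k}$ meets $t-E_{2k}$, which means $t\in E_{4k}$. This proves (18).

The positive Perron vector of $\bar M$ gives $(e^{t\bar M})_{aa}\le e^{\bar\lambda t}$. By monotonicity of cooperative systems, and since $t-s\le L$,

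$$\bar{\mathcal U}_{aa}(t,s)\le e^{\bar\lambda(t-s)}\le Ce^{\lambda(t-s)}\le C\,\mathcal U_{aa}(t,s). \tag{19}$$

*Step 2: the other entries.* We use induction on $k$. The case $k=1$ is (19). Let $\mathcal V$ and $\bar{\mathcal V}$ be the transition matrices after row and column $a$ have been deleted from $A$ and $\bar A$. By induction, $\bar{\mathcal V}\le C\mathcal V$. For $i,l\ne a$, variation of constants in the forward and backward equations gives

$$\begin{aligned}\mathcal U_{ia}(t,s)&=\sum_{j\ne a}\int_s^t\mathcal V_{ij}(t,t')A_{ja}(t')\,\mathcal U_{aa}(t',s)\,dt',\\ \mathcal U_{al}(t,s)&=\sum_{j\ne a}\int_s^t\mathcal U_{aa}(t,t')A_{aj}(t')\,\mathcal V_{jl}(t',s)\,dt',\\ \mathcal U_{il}(t,s)&=\mathcal V_{il}(t,s)+\sum_{j\ne a}\int_s^t\mathcal V_{ij}(t,t')A_{ja}(t')\,\mathcal U_{al}(t',s)\,dt'.\end{aligned}$$

The same identities hold with bars, and all factors are nonnegative. Taking the identities in order, each barred factor on the right is at most a constant times its unbarred counterpart. This proves the lemma. ∎

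**Proof of Proposition 2:**

Let $c_1>0$ be a small constant to be chosen. Put $c_0=c_1^2$ and $\beta=c_1L^{-n}$, so that the fuel on $I=[t_1,t_2]$ is at most $c_1\beta/L$. The constants $C$ below do not depend on $c_1$.

Let $\mathcal I$ be the set of *scarce* species, those with $x_i(t_1)\le\beta$, and call the others *abundant*. Each concentration varies on $I$ by at most $Cc_1\beta$, which is at most $\beta/2$ for small $c_1$. So scarce species stay below $2\beta$, and abundant species stay above $\beta/2$. Write $X_0=\|\xi(t_1)\|$ and $X=\max_I\|\xi\|$.

*Abundant species.* For $i\notin\mathcal I$ we have $q_{ij}\le2\mathscr K_j/\beta$. Integrating (13) gives

$$|\xi_i(t)|\le X_0+Cc_1X/L. \tag{20}$$

*Scarce species.* For $i\in\mathcal I$, write (13) as

$$\dot\xi_i=\sum_{j:\Gamma_{ij}>0}\Gamma_{ij}q_{ij}\Big(\sum_{l\in\mathcal I}v_{lj}\xi_l-\xi_i\Big)+\varrho_i.$$

The remainder $\varrho_i$ contains two kinds of terms. Terms involving $\xi_l$ for an abundant species are controlled by Lemma 4 and (20). The other terms come from reactions with $\Gamma_{ij}<0$ and equal $\Gamma_{ij}q_{ij}(v_{lj}-1_{i=l})\xi_l$ with $l\in\mathcal I$. Such a term is nonzero only if $x_l$ divides the monomial $q_{ij}$, so it is $O(\beta X)$. Since $\beta\le c_1/L$,

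$$|\varrho_i|\le C(X_0+c_1X/L). \tag{21}$$

Let $d_i=\sum_{j:\Gamma_{ij}<0}|\Gamma_{ij}|q_{ij}$, and let $m_j=\sum_{l\in\mathcal I}v_{lj}$ be the number of scarce reactant molecules of reaction $j$. For $i,l\in\mathcal I$ define

$$\bar A_{il}=\sum_j\Gamma_{ij}\frac{\partial\mathscr K_j}{\partial x_l}-d_i1_{i=l},\qquad A_{il}=\sum_j\frac{\Gamma_{ij}}{m_j}\frac{\partial\mathscr K_j}{\partial x_l}-d_i1_{i=l},$$

where both sums run over $j$ with $\Gamma_{ij}>0$ and $m_j\ge1$. Put $z_i=x_i\xi_i$ for $i\in\mathcal I$. Direct differentiation and Euler's identity give, respectively,

$$\dot z_i=(\bar Az)_i+x_i\varrho_i,\qquad \dot x_{\mathcal I}\ge Ax_{\mathcal I}. \tag{22}$$

The second relation implies $\mathcal U(t,s)x_{\mathcal I}(s)\le x_{\mathcal I}(t)$.

We now check the hypotheses of Lemma 5. Clearly $A\le\bar A$. Off the diagonal, $\bar A\le\mu A$ if $\mu\ge1$ bounds the molecularity. The difference $\bar A-A$ involves only reactions with $m_j\ge2$. Their derivatives still contain a scarce factor, so $\bar A-A=O(\beta)$.

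The entries of $A$ are polynomials in $x$, so they vary by $O(\beta)$ on $I$. Let $M_{il}=\min_IA_{il}$. Then $M$ is Metzler, $\|M\|\le C$, and

$$M\le A\le\bar A\le M+C\beta\,\mathbf 1\mathbf 1^\top.$$

For small $c_1$ we have $C\beta\le L^{-n}$, so Lemma 5 applies.

Variation of constants in (22) now gives, entrywise,

$$\begin{aligned}|z(t)|&\le C\,\mathcal U(t,t_1)x_{\mathcal I}(t_1)X_0+C\int_{t_1}^t\mathcal U(t,s)x_{\mathcal I}(s)\|\varrho(s)\|\,ds\\ &\le Cx_{\mathcal I}(t)\Big(X_0+\int_I\|\varrho\|\,ds\Big).\end{aligned}$$

Dividing by $x_i(t)$ and using (20) and (21), we obtain $X\le CLX_0+Cc_1X$. Choose $c_1$ so that $Cc_1\le1/2$. ∎

**Proof of Theorem 3:**

Make the deletion of Lemma 4. The preceding proofs use only that there are at most $n$ species.

*Statement 1.* Fix $u_0\in U$ and $T\ge2$. Write $F=F(T)$ and $L=\max\{1,(T/F)^\theta\}$. Boundedness gives $F\le CT$.

Cut any subinterval of $[1,T]$ into consecutive pieces, ending a piece when its length reaches $L$ or its fuel reaches $c_0L^{-n-1}$. The number of pieces is at most

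$$1+\frac TL+\frac{FL^{n+1}}{c_0}\le CF^\theta T^{1-\theta}.$$

By Proposition 2, each piece amplifies solutions of (13) by at most $CL$. So all forward transition matrices of (13) within $[1,T]$ have norm at most $G=e^{C\Theta(T)}$.

Now allow complex inputs $u$ near $u_0$. The map $x(1,\cdot)$ is holomorphic near $U$ and positive on $U$. Hence $\xi_i(1)=\log(x_i(1,u)/x_i(1,u_0))$ is holomorphic on a neighborhood of uniform size, and $\|\xi(1)\|\le C\|u-u_0\|$.

By Lemma 4, the right sides of (12) and (13) differ by at most $C\|\xi\|^2$ when $\|\xi\|\le1$. As long as this holds,

$$\|\xi(t)\|\le G\|\xi(1)\|+CGT\max_{[1,t]}\|\xi\|^2.$$

If $\|u-u_0\|\le c/(G^2T)$ with $c$ small, a continuity argument gives $\|\xi\|\le2G\|\xi(1)\|\le1$ on all of $[1,T]$. Thus $o(T,\cdot)$ is holomorphic and bounded by $C$ on this polydisc. Since $\log T\le C\Theta(T)$, Cauchy's estimates prove the statement.

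*Statement 2.* By Statement 1, the second difference of $o(T,\cdot)$ at the kink is at most $W\ell^2$, where $W=e^{C\Theta(T)}$. Therefore

$$4\operatorname{err}(T)\ge c\ell-W\ell^2.$$

Take $\ell=c/(2W)$, which is admissibly small after enlarging $C$. Then $\operatorname{err}(T)\ge c^2/(16W)$. The constant factor can be absorbed because $\Theta(T)\ge\log2$.

*Statement 3.* Suppose $\varphi\notin C^k$ in the interior of $U$. Suppose also that $\operatorname{err}(T)<e^{-C'\Theta(T)}$ for all large $T$.

For integer $T$, put $\psi_T=o(T+1,\cdot)-o(T,\cdot)$. Since $F(T)\le F(T+1)\le F(T)+C$, the values $\Theta(T+1)$ and $\Theta(T)$ are comparable. The interpolation inequality on a box and Statement 1 give

$$\|\psi_T\|_{C^k}^2\le C\|\psi_T\|_{C^0}\|\psi_T\|_{C^{2k}}\le C\exp\big((C_1-cC')\Theta(T)\big),$$

with $C_1$ and $c$ independent of $C'$. We have $\Theta(T)\ge T^{1-\theta}\log2$, so for large $C'$ the series $\sum_T\psi_T$ converges in $C^k$. Then $\varphi\in C^k$, a contradiction.

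Finally, $\Phi(T)=o(T)$ implies $\Theta(T)=o(T)$, so the last assertion follows from Statement 3. ∎

**Proof of Corollary 1:**

The set $U$ is finite, so the initial activations are polynomial on $U$. It suffices to verify nondegeneracy for each $u$.

The critical points of $\mathcal E$ are the preimages of $w^*$ under the map $w\mapsto w+(2\kappa)^{-1}\nabla\|\varepsilon\|_2^2$. Its Jacobian is $\kappa^{-1}\nabla^2\mathcal E$. By Sard's theorem, for almost every $w^*$ all critical points are nondegenerate, and hence isolated.

The loss is coercive, so each trajectory is bounded and converges to a critical point. By the stable manifold theorem, the initial points attracted to critical points other than minima form a null set. For every other $w^0$, the limiting Hessian is positive definite. Apply Theorem 1 with $g=\nabla\mathcal E$. ∎

**Proof of Corollary 2:**

Put $\Delta=u_1-u_2$, and consider $y'=y-y^3$ with $y(0)=\Delta$. Its solution is $y=\Delta/W$, where

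$$W=\big(\Delta^2+(1-\Delta^2)e^{-2\tau}\big)^{1/2}\ge|\Delta|.$$

Hence

$$0\le|\Delta|-\Delta y\le W-|\Delta|\le e^{-\tau}.$$

The output $\Delta(1+y)/2$, adjusted as after Definition 3, gives a bounded program for $\varphi$ with error $O(e^{-\tau})$. Theorem 2 yields the upper bounds.

The function $\varphi$ has a kink. On finite fuel, Theorem 3 gives $\log(1/\operatorname{err}(T))\le CT^{1-\theta}\log T$. So $\gamma\le1-1/(n+2)$, which gives the lower bounds in the first two statements. Exponential convergence forces $\Theta(T)\ge cT$ for large $T$. By (14), this forces $\Phi(T)\ge cT$. ∎

**Proof of Corollary 3:**

We use the following result of [3]. For such a $\varphi$ there is a polynomial system $dy/d\xi=f(y)$, with $y(0)$ polynomial in $u$, that has two properties uniformly on $[0,1]$:

- $\|y(\xi)\|\le C(1+\xi)^k$ for some integer $k\ge1$;
- $|y_1(\xi)-\varphi(u)|\le e^{-\mu}$ whenever $\xi$ exceeds a fixed polynomial in $\mu\ge0$.

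We make this system bounded by rescaling; see [5] for a general study of bounded realizations. Let $d\ge1$ bound the degree of $f$. Put $\chi=(1+\xi)^{-1}$ and $\bar y=\chi^ky$, and change time by $d\xi/d\tau=\chi^{kd}$.

The expression $\chi^{kd}f(y)$ is polynomial in $(\chi,\bar y)$. So $(\chi,\bar y,y_1)$ solves a bounded polynomial system. Since $(1+\xi)^{kd+1}=1+(kd+1)\tau$, its error is $O(\exp(-\tau^{\gamma_0}))$ for some $\gamma_0\in(0,1)$. Adjust the initial output and apply Theorem 2. ∎
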